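\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\def\phi{\varphi}
\def\P{\mathbb P}
\def\E{\mathbb E}
\def\eps{\varepsilon}
\def\eqd{\stackrel{d}{=}}
\newtheorem{lem}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{cor}{Corollary}

\begin{document}

\centerline{\bf ON THE CHARACTERIZATION OF THE UNIFORM AND PARETO}
\centerline{\bf DISTRIBUTIONS BY A SINGLE SPACING IDENTITY}
\centerline{\bf AND GOODNESS-OF-FIT TESTS BASED ON IT}

\bigskip
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We prove that a continuous distribution is uniform on some interval $[0,L]$ as soon as its order
statistics satisfy $Y_{(s,k)}-Y_{(r,k)}\eqd Y_{(s-r,k)}$ for one triple $1\le r<s\le k$. No density,
symmetry, subadditivity or superadditivity is assumed. This answers a question going back to Huang,
Arnold and Ghosh (1979). For $s=r+1$ we also show that every discontinuous solution is supported by
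a finite arithmetic progression. The result characterizes the Pareto distribution with unknown
threshold, and gives a Kolmogorov-type test for the two-parameter Pareto family which is consistent
against all continuous alternatives on $(0,\infty)$. For a known shape parameter and alternatives
with bounded score, the local Bahadur efficiency is found and shown to be positive.
\end{abstract}

\section{Introduction}

Denote by ${\cal P}$ the two-parameter Pareto family, with the distribution function (d.f.)
$$
F(x)=1-(\sigma/x)^{\lambda},\quad x\ge\sigma,\quad \sigma>0,\ \lambda>0 .
$$
Given positive i.i.d. observations $X_1,\dots,X_n$ with continuous d.f. $F$, one wants to test
$H_0:F\in{\cal P}$ against $H_1:F\notin{\cal P}$. The order statistics of $X_1,\dots,X_k$ are written
$X_{(1,k)}\le\dots\le X_{(k,k)}$.

Volkova \cite{Vol} built tests for the Pareto law from the identity $X_{(k,k)}/X_{(k-1,k)}\eqd X_1$.
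The case $k=2$ is due to Obradovi\'c, Jovanovi\'c and Milo\v{s}evi\'c \cite{OJM}, and the general
method is surveyed in \cite{Nik17}. This identity requires the known threshold $\sigma=1$. Keeping only
its scale-free side is not enough: Rossberg \cite{Ros} found non-Pareto laws for which
$X_{(2,2)}/X_{(1,2)}$ is exactly Pareto.

There is, however, a family of identities in which $\sigma$ does not appear. Under $H_0$ the variable
$Y=X^{-\lambda}$ is uniform on $[0,\sigma^{-\lambda}]$, and therefore
\begin{equation}\label{main}
Y_{(s,k)}-Y_{(r,k)}\ \eqd\ Y_{(s-r,k)},\qquad 1\le r<s\le k .
\end{equation}
A test comparing the two sides can be consistent against all alternatives only if \eqref{main}
characterizes the uniform law.

Whether it does is an old question. Huang, Arnold and Ghosh \cite{HAG} studied it for $s=r+1$ and
obtained the characterization under extra conditions such as superadditivity of the d.f. These play
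the same role as the ageing class ${\cal F}$ of \cite{Vol}. Shimizu and Huang \cite{SH} settled the case
$r=1$, $s=2$ for absolutely continuous laws. Further results were given by Ahsanullah \cite{Ahs} and by
Hamedani and Volkmer \cite{HV}. To our knowledge, every earlier result restricts either the ranks or
the shape or smoothness of the d.f. We show that continuity is all that is needed.

\begin{theorem}\label{T1}
Let $Y_1,\dots,Y_k$ be i.i.d. with a continuous d.f., and fix $1\le r<s\le k$. Then \eqref{main} holds
iff $Y_1$ is uniform on $[0,L]$ for some $L>0$.
\end{theorem}

Continuity cannot be omitted. Let $Y_1$ take the values $0$ and $1$ with probabilities $p$ and $1-p$,
and let $N$ be binomial $(k,p)$. Then \eqref{main} reads $\P(r\le N<s)=\P(N<s-r)$. The left side is the
smaller one for $p$ near $0$ and the larger one for $p$ near $1$, so some $p\in(0,1)$ gives a solution.
For consecutive order statistics we prove that all exceptions are of this lattice kind.

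\begin{theorem}\label{T2}
Let $Y_1,\dots,Y_k$ be i.i.d. with an arbitrary d.f., and let \eqref{main} hold for some $r$ and
$s=r+1$. Then either $Y_1$ is uniform on some $[0,L]$, or its support is $\{0,a,2a,\dots,Na\}$ for some
$a>0$ and some integer $N\ge0$.
\end{theorem}

Applying Theorem \ref{T1} to $Y=X^{-\lambda}$ with $r=k+1-j$ and $s=k+1-i$ gives a characterization
of the Pareto law.

\begin{cor}\label{C1}
Let $X_1,\dots,X_k$ be positive and i.i.d. with continuous d.f. $F$. Fix $\lambda>0$ and
$1\le i<j\le k$. Then
$$
X_{(i,k)}^{-\lambda}-X_{(j,k)}^{-\lambda}\ \eqd\ X_{(k+1-j+i,\,k)}^{-\lambda}
$$
iff $F$ is the Pareto d.f. with shape $\lambda$ and some threshold $\sigma>0$.
\end{cor}

On the logarithmic scale the identity of \cite{Vol} is an integrated Cauchy functional equation, for
which a complete theory exists, see \cite{PR}, \cite{Ros}, \cite{LR}. The identity \eqref{main} is not
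of that form, and we argue differently. We first bound the increments of the d.f. Then we use harmonic
analysis to exclude singular laws and unbounded densities. Finally we prove a maximum principle for
the density. Theorem \ref{T2} rests on a weighted isoperimetric inequality.

To construct the tests, put $Y_i=X_i^{-\lambda}$. For a $k$-element set $I\subset\{1,\dots,n\}$ let
$Y_{(j,I)}$ be the $j$-th smallest of the $Y_i$, $i\in I$. The two sides of \eqref{main} have the
$U$-empirical d.f.'s
$$
H_n(t)=\binom nk^{-1}\sum_I{\bf 1}\{Y_{(s,I)}-Y_{(r,I)}\le t\},\qquad
M_n(t)=\binom nk^{-1}\sum_I{\bf 1}\{Y_{(s-r,I)}\le t\}.
$$
For known and for unknown shape we use, respectively,
$$
D_n^{(k)}(\lambda)=\sup_{t\ge0}|H_n(t)-M_n(t)|,\qquad \widehat D_n^{(k)}=D_n^{(k)}(\hat\lambda_n),
$$
where $\hat\lambda_n=\ln3\big/\ln\bigl(X_{(\lceil 3n/4\rceil,n)}/X_{(\lceil n/4\rceil,n)}\bigr)$.
Large values are significant.

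Theorems \ref{T1} and \ref{T2} are proved in Sections 2 and 3. Section 4 treats the consistency, local
efficiency and local optimality of the tests.

\section{Characterization for continuous distributions}

Put
$$
d=s-r,\quad m=k+1-s,\quad q=r+m,\quad \beta=\frac{(q-1)!}{(r-1)!\,(m-1)!},\quad Z=Y_{(s,k)}-Y_{(r,k)} .
$$
Let $G$ be the d.f. of $Y_1$, let $\mu$ be its law, and let $\bar G=1-G$. We write $\Phi$ and $\phi$
for the d.f. and the density of the Beta$(d,q)$ law, so that $\phi(v)$ is proportional to
$v^{d-1}(1-v)^{q-1}$. The d.f. of $Y_{(d,k)}$ is $\Phi(G)$.

For the order statistics of a uniform sample on $[0,1]$, the variables
\begin{equation}\label{VB}
V=U_{(s,k)}-U_{(r,k)},\qquad B=U_{(r,k)}/(1-V)
\end{equation}
are independent, with the laws Beta$(d,q)$ and Beta$(r,m)$. In particular uniform laws on $[0,L]$
satisfy \eqref{main}.

From now on in this section $G$ is continuous and satisfies \eqref{main}. The letters $c,C$ denote
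positive constants which depend only on $r,s,k$ and $G$, and which may change from line to line. By the
formula for the joint law of two order statistics, \eqref{main} means that for all Borel $\psi\ge0$
\begin{multline}\label{E}
\int\psi(t)\,G(t)^{d-1}\bar G(t)^{q-1}\mu(dt)=\\
=\beta\iint_{x<y}\psi(y-x)\,G(x)^{r-1}\bigl(G(y)-G(x)\bigr)^{d-1}\bar G(y)^{m-1}\mu(dx)\mu(dy).
\end{multline}
The weights on both sides are positive almost everywhere. Hence $\mu$ and the law of $|Y_1-Y_2|$ have
the same null sets.

It follows that the support of $\mu$ lies in $[0,\infty)$ and contains $|x-y|$ whenever it contains $x$
and $y$. Having no isolated points, it contains arbitrarily small $h>0$. Together with a point $y$ it
then contains all nonnegative numbers $y-jh$, $j=1,2,\dots$ So the support is either $[0,L]$ or
$[0,\infty)$.

\subsection{Increments of the distribution function}

Integrating $\phi$ over the middle third of $[u,v]$ gives
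\begin{equation}\label{Phi}
\Phi(v)-\Phi(u)\ge c\,(v-u)\,v^{d-1}(1-u)^{q-1},\qquad 0\le u<v\le1 .
\end{equation}

\begin{lem}\label{L1}
For all $t\ge0$ and $0<h\le z$,
\begin{gather}
\bigl(G(t+h)-G(t)\bigr)\,\bar G(t)^{q-1}\le C\,G(h),\label{inc}\\
G(z)\le C\,(z/h)\,G(h).\label{dbl}
\end{gather}
\end{lem}

\begin{proof}
Define the measure $d\tau=(G^{r-1}\bar G^{m-1})^{1/(d+1)}d\mu$ and the cells $I_j=(jh,(j+1)h]$. Suppose
that $G$ increases from $u$ to $v=u+\ell$ on $I_j$. Then
$\tau(I_j)^{d+1}\le\ell^{d+1}v^{r-1}(1-u)^{m-1}$. On the other hand, the probability that
$G(Y_{(r,k)})$ lies in the second fifth of $[u,v]$ and $G(Y_{(s,k)})$ lies in the fourth fifth is at
least $c\,\ell^{d+1}v^{r-1}(1-u)^{m-1}$. These events are disjoint for different $j$, and each implies
$Z\le h$. Therefore
$$
\sum_j\tau(I_j)^{d+1}\le C\,\P(Z\le h)=C\,\Phi(G(h))\le C\,G(h)^d .
$$
For $x\in I_j$ the interval $(x+t,x+t+h]$ is covered by $I_{j+l}$, $I_{j+l+1}$, $I_{j+l+2}$, where
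$l=\lfloor t/h\rfloor$. H\"older's inequality for sums now gives
\begin{equation}\label{tau}
\int\tau(x+t,x+t+h]^d\,\tau(dx)\le3^d\sum_j\tau(I_j)^{d+1}\le C\,G(h)^d,\qquad t\ge0,\ h>0 .
\end{equation}

On $[x,y]$ we have $d\tau/d\mu\ge(G(x)^{r-1}\bar G(y)^{m-1})^{1/(d+1)}$. So the measure on the right of
\eqref{E} is at most $\beta\,\tau(x,y]^{d-1}\tau(dx)\tau(dy)$, and
\begin{multline*}
\Phi(G(t+h))-\Phi(G(t))\le C\int\tau(x,x+t+h]^{d-1}\,\tau(x+t,x+t+h]\,\tau(dx)\le\\
\le C\,G(t+h)^{d-1}G(h).
\end{multline*}
In the last step we used H\"older's inequality and \eqref{tau}, applied to the pairs $(0,t+h)$ and
$(t,h)$. Comparison with \eqref{Phi} proves \eqref{inc}.

By \eqref{inc}, a step of length $h$ from a point where $G\le1/2$ increases $G$ by at most $CG(h)$.
Hence $G(jh)\le2\min\{G(jh),1/2\}\le CjG(h)$ for all integers $j\ge1$, and \eqref{dbl} follows.
\end{proof}

\begin{lem}\label{L2}
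The support of $\mu$ is bounded. Rescale it to $[0,1]$ and put $R(z)=\bar G(1-z)$. Then
\begin{gather}
G(z)\le C\,R(z),\qquad 0\le z\le1,\label{GR}\\
G(t+h)-G(t)\le C\,G(h),\qquad t\ge0,\ h>0.\label{glob}
\end{gather}
\end{lem}

\begin{proof}
If $r$ specified observations are at most $x$ and $m$ others exceed $x+t$, then $Z>t$. The event
$Y_{(d,k)}>t$ requires $q$ observations to exceed $t$. Thus
\begin{equation}\label{tail}
G(x)^r\,\bar G(t+x)^m\le\binom kq\,\bar G(t)^{r+m},\qquad x,t\ge0 .
\end{equation}
So there is a constant $C_1$ such that $G(x)\ge C_1\bar G(t)$ implies $\bar G(t+x)\le\bar G(t)/2$.

Let $z>0$ and $x_j=2^{-j-2}z$, $j\ge0$. By \eqref{dbl} there is a constant $C_2$ such that
$G(z)\ge C_2\bar G(t)$ implies $G(x_j)\ge C_12^{-j}\bar G(t)$ for all $j$. In that case induction gives
$\bar G(t+x_0+\dots+x_{j-1})\le2^{-j}\bar G(t)$. We conclude that
$$
G(z)\ge C_2\,\bar G(t)\quad\Longrightarrow\quad\bar G(t+z/2)=0 .
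$$
Taking $t$ large shows that the support is bounded. After rescaling take $t=1-z$. Since
$\bar G(1-z/2)>0$, we get \eqref{GR}.

For $t\le1/2$ the bound \eqref{glob} follows from \eqref{inc}, and for $t\ge1$ it is trivial. Let
$1/2<t<1$ and $z=1-t$. If $x,y\in[0,1]$ and $t<y-x\le t+h$, then $y>t$ and $x<z$. For fixed $y$ the
point $x$ ranges over a subinterval of $[0,1/2]$ of length at most $h$, whose mass is at most $CG(h)$.
By \eqref{E} and \eqref{GR},
$$
\Phi(G(t+h))-\Phi(G(t))\le C\,G(z)^{r-1}R(z)^m\,G(h)\le C\,\bar G(t)^{q-1}G(h).
$$
It remains to use \eqref{Phi} and $G(t+h)\ge G(1/2)>0$.
\end{proof}

We keep the support equal to $[0,1]$. Dividing by the weight on the left of \eqref{E}, we obtain
\begin{equation}\label{K}
\int\psi\,d\mu=\iint_{x<y}\psi(y-x)K(x,y)\,\mu(dx)\mu(dy),
\end{equation}
where
$$
K(x,y)=\beta\left(\frac{G(y)-G(x)}{G(y-x)}\right)^{d-1}\frac{G(x)^{r-1}\bar G(y)^{m-1}}{\bar G(y-x)^{q-1}} .
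$$
Here $\bar G(y-x)\ge\bar G(y)$, and $\bar G(y-x)\ge R(x)\ge c\,G(x)$ by \eqref{GR}. Together with
\eqref{glob} this yields
\begin{equation}\label{Kb}
K(x,y)\le\frac{C}{\bar G(y-x)},\qquad K(x,y)\le\frac{C}{G(x)+\bar G(y)} .
\end{equation}

\subsection{Decay of the characteristic function}

Call a complex function $\chi\in L^\infty(\mu)$ {\it multiplicative} if $|\chi|\le1$ and
$\chi(y-x)=\chi(y)\overline{\chi(x)}$ for $\mu\otimes\mu$-almost all $x<y$. The definition does not
depend on the version of $\chi$, because the law of $|Y_1-Y_2|$ is equivalent to $\mu$.

\begin{lem}\label{L3}
There is $c_0>0$ such that $\int|\chi|\,d\mu\ge c_0$ for every nonzero multiplicative $\chi$.
\end{lem}

\begin{proof}
Let $\rho=|\chi|$, $p=\int\rho\,d\mu$ and $p_0=\int_0^{1/2}\rho\,d\mu$. By \eqref{K} and the first bound
in \eqref{Kb}, $p_0\le Cp^2$. If $y-x>1/2$, then $x<1/2$, so the second bound gives
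$$
p-p_0\le C\iint\frac{{\bf 1}\{x<1/2\}\,\rho(x)\rho(y)}{G(x)+\bar G(y)}\,\mu(dx)\mu(dy)\le C\sqrt{p_0\,p}.
$$
Here we substituted $u=G(x)$, $v=\bar G(y)$, and used $\rho^2\le\rho$ and Hilbert's inequality
$\int_0^\infty\!\int_0^\infty f_1(u)f_2(v)(u+v)^{-1}du\,dv\le\pi\|f_1\|_2\|f_2\|_2$. Hence
$p\le Cp^{3/2}$, so either $p=0$ or $p\ge C^{-2}$.
\end{proof}

The next proof uses two devices from the harmonic analysis of measures. One is the passage to a minimal
idempotent among generalized characters, see \cite{HMP}. The other is the covering argument of Weil's
lemma on groups with a dense cyclic subgroup \cite{Weil}. Write $e_\omega(x)=e^{i\omega x}$ and
$\hat\mu(\omega)=\int e_\omega\,d\mu$.

\begin{lem}\label{L4}
We have $\hat\mu(\omega)\to0$ as $|\omega|\to\infty$.
\end{lem}

\begin{proof}
The unit ball of $L^\infty(\mu)$ is compact and metrizable in the weak-$*$ topology. Let $\Gamma$ be the
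set of all limits of sequences $e_{\omega_j}$ with $|\omega_j|\to\infty$. It suffices to prove that
$\Gamma=\{0\}$.

The set $\Gamma$ is compact. It is stable under conjugation and under multiplication by any $e_\omega$.
Multiplication by a fixed bounded function is weak-$*$ continuous, so $\Gamma$ is stable under products.

Every $\chi=\lim e_{\omega_j}$ in $\Gamma$ is multiplicative. Indeed, testing against products of
functions of $x$ and of $y$ shows that $e_{\omega_j}(y-x)\to\chi(y)\overline{\chi(x)}$ weak-$*$ in
$L^\infty(\mu\otimes\mu)$. On $\{x<y\}$ the same sequence tends to $\chi(y-x)$. This is because the map
$(x,y)\mapsto y-x$ takes measures on $\{x<y\}$ that are absolutely continuous with respect to
$\mu\otimes\mu$ to measures absolutely continuous with respect to $\mu$.

Suppose that $\Gamma$ contains some $\chi\ne0$. Then it contains $|\chi|^2$. By Lemma \ref{L3} the
nonzero nonnegative elements of $\Gamma$ form a compact set, so one of them, say $\rho$, has the least
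integral. Since $\rho^2\in\Gamma$ and $0\ne\rho^2\le\rho$, we have $\rho^2=\rho$. Thus $\rho={\bf 1}_A$
with $\mu(A)>0$. For any $\chi\in\Gamma$, minimality shows that $|\chi|^2{\bf 1}_A$ is either $0$ or
${\bf 1}_A$.

Let $\nu=\mu(\,\cdot\mid A)$, let $\|\cdot\|$ be the norm of $L^2(\nu)$, and put
$$
\Lambda=\{\omega:\|e_\omega-1\|\le1\}=\{\omega:{\rm Re}\,\hat\nu(\omega)\ge1/2\}.
$$
The set $\{e_\omega:\omega\in\Lambda\}$ is precompact in $L^2(\nu)$. To see this, take a sequence in it
and pass to a weak-$*$ convergent subsequence. Its limit $\chi$ is either some $e_\omega$ or an element
of $\Gamma$, and ${\rm Re}\int\chi\,d\nu\ge1/2$. So $|\chi|=1$ on $A$. The norms therefore converge, and
the convergence in $L^2(\nu)$ is strong.

Choose a finite $1/2$-net $e_{\eta_1},\dots,e_{\eta_N}$ for this set. Since ${\bf 1}_A\in\Gamma$, and
$\|e_\omega-1\|$ is even in $\omega$, there are arbitrarily large positive $\omega$ with
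$\|e_\omega-1\|\le1/2$. Adding such an $\omega$ to all the $\eta_i$, we obtain a $1$-net with every
$\eta_i\ge1$. So for each $\omega\in\Lambda$ there is an $i$ with
$\|e_{\omega-\eta_i}-1\|=\|e_\omega-e_{\eta_i}\|\le1$, that is, $\omega-\eta_i\in\Lambda$.

Starting from $0$, we get a sequence in $\Lambda$ which decreases to $-\infty$ with steps between $1$
and $\max\eta_i$. As $\hat\nu$ is Lipschitz,
$$
\liminf_{T\to\infty}\frac1{2T}\int_{-T}^T|\hat\nu(\omega)|^2d\omega>0 .
$$
By Wiener's theorem these averages tend to $\sum_x\nu(\{x\})^2$, which is zero because $G$ is continuous.
This contradiction proves the lemma.
\end{proof}

\subsection{Existence and continuity of the density}

\begin{lem}\label{L5}
The d.f. $G$ is Lipschitz.
\end{lem}

\begin{proof}
Let $T_h(x)=(1-|x|/h)_+$. Then $T_h(x)=h\int e^{i\omega x}\kappa(h\omega)\,d\omega$, where
$\kappa(u)=(1-\cos u)/(\pi u^2)\in[0,1]$. Put
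$$
\psi_h(t)=\int T_h(t-x)\,\mu(dx),\qquad
S(h)=\int\psi_h\,d\mu=h\int|\hat\mu(\omega)|^2\kappa(h\omega)\,d\omega .
$$
By \eqref{Phi}, \eqref{E} and \eqref{glob},
$$
c\,G(h/2)^d\le\P(Z\le h/2)\le C\,G(h/2)^{d-1}S(h).
$$
With \eqref{dbl} this gives $G(h)\le CS(h)$. Then \eqref{glob} gives $\psi_h\le CS(h)$ everywhere. So we
can fix $t_1<1$, independent of $h$, such that $\int_{t_1}^1\psi_h\,d\mu\le S(h)/2$. Applying \eqref{K}
and \eqref{Kb} to $\psi_h{\bf 1}_{[0,t_1]}$, we find a constant $C_3$ with
$$
S(h)\le C_3\iint\psi_h(y-x)\,\mu(dx)\mu(dy)\le C_3\,h\int|\hat\mu(\omega)|^3\kappa(h\omega)\,d\omega .
$$
By Lemma \ref{L4} there is $T$ such that $C_3|\hat\mu(\omega)|\le1/2$ for $|\omega|>T$. Hence
$S(h)\le2C_3Th+S(h)/2$. Thus $G(h)\le Ch$, and \eqref{glob} completes the proof.
\end{proof}

So $G$ has a bounded density $g$, and \eqref{E} becomes
\begin{multline}\label{dens}
G(t)^{d-1}\bar G(t)^{q-1}g(t)=\\
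=\beta\int_0^{1-t}G(x)^{r-1}\bigl(G(x+t)-G(x)\bigr)^{d-1}\bar G(x+t)^{m-1}g(x)g(x+t)\,dx
\end{multline}
for almost all $t\in(0,1)$. The right side is continuous in $t$, by continuity of translations in $L^1$.
We may therefore take $g$ continuous on $(0,1)$, and then \eqref{dens} holds for all $t\in(0,1)$.

\begin{lem}\label{L6}
The density extends continuously to $[0,1]$, and $g(0)=g(1)=g_0>0$, where
\begin{equation}\label{mean}
g_0^{\,d}=\int g^d\cdot\beta\,G^{r-1}\bar G^{m-1}\,d\mu .
\end{equation}
\end{lem}

\begin{proof}
Define $g_0>0$ by \eqref{mean}. Divide \eqref{dens} by $t^{d-1}$ and let $t\to0$. By dominated convergence
$G(t)^{d-1}g(t)\sim g_0^dt^{d-1}$. Integration gives $G(t)\sim g_0t$, and hence $g(t)\to g_0$.

Now let $t=1-z$ and $z\to0$. We have $R'(z)=g(1-z)$, and $G(x+t)-G(x)\to1$ uniformly in $x\in[0,z]$. So
\eqref{dens} gives
\begin{equation}\label{right}
R(z)^{q-1}R'(z)\sim\beta g_0^r\,J(z),\qquad J(z)=\int_0^zx^{r-1}R(z-x)^{m-1}R'(z-x)\,dx .
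\end{equation}
Integrating, we get
$$
R(z)^q\sim\frac{q\beta}{m}\,g_0^r\int_0^zx^{r-1}R(z-x)^m\,dx,
\qquad\text{while}\qquad
\frac{q\beta}{m}\int_0^zx^{r-1}(z-x)^m\,dx=z^q .
$$
Let $\alpha_-$ and $\alpha_+$ be the lower and upper limits of $R(z)/z$ at $0$. They are positive by
\eqref{GR} and finite by Lemma \ref{L5}. The last display implies $\alpha_+^q\le g_0^r\alpha_+^m$ and
$\alpha_-^q\ge g_0^r\alpha_-^m$. Thus $R(z)\sim g_0z$.

If $r=1$, then $J=R^m/m$. If $r>1$, then $J(z)=\frac{r-1}m\int_0^zx^{r-2}R(z-x)^mdx$. In both cases
$\beta J(z)\sim g_0^mz^{q-1}$, and \eqref{right} yields $R'(z)\to g_0$.
\end{proof}

\subsection{Maximum principle}

Fix $t\in(0,1)$, and for $0\le x\le1-t$ put
$$
v(x)=G(x+t)-G(x),\qquad b(x)=\frac{G(x)}{G(x)+\bar G(x+t)}=\frac{G(x)}{1-v(x)} .
$$
The function $b$ is continuous and increases strictly from $0$ to $1$. In the notation \eqref{VB},
$$
Z\eqd G^{-1}\bigl(1-(1-B)(1-V)\bigr)-G^{-1}\bigl(B(1-V)\bigr).
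$$
For $B=b(x)$ the right side increases strictly in $V$ and equals $t$ at $V=v(x)$. Since $B$ and $V$ are
independent,
\begin{equation}\label{mix}
\P(Z\le t)=\E\,\Phi\bigl(v(x_B)\bigr),\qquad x_B=b^{-1}(B).
\end{equation}
This formula does not use \eqref{main}. It holds for every continuous d.f. with support $[0,1]$.

\begin{proof}[Proof of Theorem \ref{T1}]
The function $\phi\circ\Phi^{-1}$ is concave, because its derivative is $(\ln\phi)'\circ\Phi^{-1}$ and
$\phi$ is log-concave. This is a familiar property of log-concave laws, see \cite{Bob}. By \eqref{main}
the left side of \eqref{mix} equals $\Phi(G(t))$, so Jensen's inequality gives
\begin{equation}\label{jen}
\E\,\phi\bigl(v(x_B)\bigr)\le\phi(G(t)).
\end{equation}
In terms of $b=b(x)$ and $v=v(x)$, equation \eqref{dens} reads
\begin{equation}\label{pol}
\phi(G(t))\,g(t)=\beta\int_0^{1-t}b^{r-1}(1-b)^{m-1}\phi(v)\,\frac{g(x)g(x+t)}{1-v}\,dx .
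\end{equation}
Differentiation of $b$ gives $(1-v)b'=(1-b)g(x)+b\,g(x+t)$. With $M=\max g$ we therefore have
\begin{multline}\label{gap}
M(1-v)b'-g(x)g(x+t)=\\
=(1-b)\,g(x)\bigl(M-g(x+t)\bigr)+b\,g(x+t)\bigl(M-g(x)\bigr)\ge0 .
\end{multline}

Suppose that $M>g_0$. By Lemma \ref{L6} we can choose $t\in(0,1)$ with $g(t)=M$. Then the second summand
in \eqref{gap} is strictly positive for small $x>0$. From \eqref{pol}, \eqref{gap} and \eqref{jen} we get
$$
M\phi(G(t))<M\beta\int_0^{1-t}b^{r-1}(1-b)^{m-1}\phi(v)\,b'\,dx=M\,\E\,\phi\bigl(v(x_B)\bigr)\le M\phi(G(t)),
$$
which is impossible.

Hence $g\le g_0$. The measure $\beta G^{r-1}\bar G^{m-1}d\mu$ in \eqref{mean} is a probability measure with
support $[0,1]$, and $g$ is continuous. So $g\equiv g_0$, and $G$ is uniform.
\end{proof}

\section{Characterization for distributions with atoms}

In this section $s=r+1$, so that $k=r+m$. On the quadrant $u,v>0$ consider the weight
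$$
w(u,v)=k\beta\,u^{r-1}v^{m-1},
$$
and write $w(D)=\iint_Dw\,du\,dv$. On the triangle $u+v\le1$ this weight is the density of
$(U_{(r,k)},1-U_{(r+1,k)})$.

A {\it lower set} is a subset of the quadrant which contains, with each point, all points of the quadrant
with smaller or equal coordinates. The boundary of a bounded lower set $D$ inside the quadrant is a
monotone curve $\gamma$. We shall use the inequality
\begin{equation}\label{iso}
{\rm Per}(D):=\int_\gamma w\,\max(|du|,|dv|)\ \ge\ k\,w(D)^{(k-1)/k}.
\end{equation}
It is a case of the theorem of Cabr\'e, Ros-Oton and Serra \cite[Theorem 1.3]{CRS}. Their theorem concerns
an open convex cone with a continuous positive weight $w$, homogeneous of degree $\alpha\ge0$, such that
$w^{1/\alpha}$ is concave if $\alpha>0$. It states that, for a given weighted volume, the weighted
anisotropic perimeter inside the cone is least for a Wulff shape centered at the vertex. Here
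$\alpha=k-2$, and the Wulff shapes cut out the triangles $u+v\le a$, with volume $a^k$ and perimeter
$ka^{k-1}$.

\begin{proof}[Proof of Theorem \ref{T2}]
By Theorem \ref{T1} we may assume that $\mu$ has an atom. Then $\P(Z=0)>0$. So \eqref{main} shows that
$Y_1\ge0$ and $p:=\mu(\{0\})>0$. We may assume $p<1$.

Inequality \eqref{tail} does not need continuity. With $x=0$ it shows that $\bar G(t)\ge p$ whenever
$\bar G(t)>0$. Hence the support is bounded, and its right end has mass at least $p$. We rescale this end
to $1$.

If $x\le y$ are in the support, then with positive probability $r$ observations fall near $x$ and the
others near $y$. So $y-x$ is in the support of $Z$, which is that of $\mu$. If the support is finite,
division with remainder by its least positive point shows that it is an arithmetic progression starting
at $0$. If it is infinite, it contains arbitrarily small positive differences and so equals $[0,1]$. We
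show in three steps that this last case cannot occur.

\smallskip
(1) Let $Q$ and $Q^*$ be the left-continuous quantile functions of $Y_1$ and $1-Y_1$. For $0\le z<1$ put
$$
R(z)=\mu[1-z,1],\qquad D_z=\{(u,v)\in(0,1]^2:\ Q(u)+Q^*(v)\le z\}.
$$
This is a lower set contained in $\{u+v\le1\}$, and
$$
w(D_z)=\P(Z\ge1-z)=\P(Y_{(1,k)}\ge1-z)=R(z)^k .
$$
Because of the atoms at $0$ and $1$, its boundary curve begins at $(0,R(z))$ with a horizontal segment and
ends at $(G(z),0)$ with a vertical one. Both segments have length at least $p$.

For small $h>0$ let $\eps$ be the least mass of an open subinterval of $[0,1]$ of length $h$. The minimum
is attained by lower semicontinuity, say at $(1-z-h,1-z)$. We have $\eps>0$, and $\eps\to0$ as $h\to0$.
Write $R=R(z)\in[p,1]$, $D=D_z$ and $D^+=\bigcup_{z'<z+h}D_{z'}$. Then
\begin{equation}\label{up}
w(D^+\setminus D)=(R+\eps)^k-R^k=kR^{k-1}\eps+O(\eps^2).
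\end{equation}
Here and below the $O$-terms are uniform in $h$.

Let $(u,v)\in D$ and $0\le\eps'<\eps$. Since $Q(u)\le z\le1-h$, the interval $(Q(u),Q(u)+h)$ has mass at
least $\eps$, so $Q(u+\eps')<Q(u)+h$. The same holds for $Q^*$. Thus $D^+$ contains $(u+\eps',v)$ and
$(u,v+\eps')$.

\smallskip
(2) In the coordinates $x=u-v$, $y=u+v$ the boundary curve of $D$ is the graph of a $1$-Lipschitz function
$f$ on $[-R,G(z)]$, linear near both ends. Continue $f$ linearly beyond the ends, and let $f_\eps(x)$ be
its average over $[x-\eps,x+\eps]$. For $\eps<p/2$ the graph of $f_\eps$ bounds a lower set $\widetilde D$
with $w(\widetilde D)=R^k+O(\eps)$. Its boundary still begins with a horizontal segment of length $p/2$ at
height $R$.

By step (1), for $x$ at distance more than $\eps$ from the ends, the set $D^+$ reaches the height
$$
\eps+\max\{f(x-\eps),f(x+\eps)\}=f(x)+\eps\bigl(1+|f_\eps'(x)|\bigr)+\tfrac12\Delta(x),
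$$
where $\Delta(x)=f(x+\eps)+f(x-\eps)-2f(x)$. Let $W(x)$ be the value of $w$ on the graph of $f$. The
functions $W$ and $f$ are uniformly Lipschitz, so moving one difference from $f$ onto $W$ gives
$\int W\Delta\,dx=O(\eps^2)$. Also $du\,dv=\frac12dx\,dy$, and on the graph of $f_\eps$ we have
$\max(|du|,|dv|)=\frac12(1+|f'_\eps|)\,dx$. Consequently
$$
w(D^+\setminus D)\ge\frac\eps2\int W\bigl(1+|f_\eps'|\bigr)dx+O(\eps^2)
=\eps\,{\rm Per}(\widetilde D)+O(\eps^2).
$$
By \eqref{up}, ${\rm Per}(\widetilde D)\le kR^{k-1}+O(\eps)$.

\smallskip
(3) Fix $\delta<p/2$ and attach to $\widetilde D$ the triangle $\{u>0,\ v\ge R,\ u+v\le R+\delta\}$. Let
$\theta$ be its weight. The result is again a lower set. The perimeter grows by the integral of
$\partial w/\partial v=(m-1)w/v$ over the triangle, which is at most $(m-1)\theta/R$.

Apply \eqref{iso} to the new set, and let $h\to0$ along a sequence for which $R\to R_0\in[p,1]$. Writing
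$\theta_0>0$ for the limit of $\theta$, we get
$$
kR_0^{k-1}+\frac{m-1}{R_0}\,\theta_0\ \ge\ k\,(R_0^k+\theta_0)^{(k-1)/k}
=kR_0^{k-1}+\frac{k-1}{R_0}\,\theta_0+O(\theta_0^2).
$$
Since $m<k$, this fails for small $\delta$.
\end{proof}

\section{Kolmogorov-type statistic $D_n^{(k)}$}

\subsection{Consistency}

\begin{theorem}\label{T3}
Under $H_0$ the law of $\widehat D_n^{(k)}$ does not depend on $(\sigma,\lambda)$, and
$\widehat D_n^{(k)}\to0$ a.s. For every continuous d.f. $F\notin{\cal P}$ on $(0,\infty)$ we have
$\liminf\widehat D_n^{(k)}>0$ a.s. Hence the test of any fixed level is consistent against every such $F$.
\end{theorem}

\begin{proof}
A transformation $X\to aX^b$ with $a,b>0$ multiplies all the $X_i^{-\hat\lambda_n}$ by one constant. It
therefore leaves $\widehat D_n^{(k)}$ unchanged, which proves the first claim.

Let $b_F(\lambda)$ be the Kolmogorov distance between the two sides of \eqref{main} for $Y=X^{-\lambda}$.
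Almost surely the empirical law of the sample tends weakly to $F$. Fix such an outcome, and let
$\lambda_n\to\lambda\in(0,\infty)$. Up to $O(1/n)$, the functions $H_n$ and $M_n$ built with $\lambda_n$
are the d.f.'s of continuous functions of $\lambda_n$ and of $k$ independent draws from the empirical law.
So they converge weakly to the d.f.'s of the two sides of \eqref{main}. The limits are continuous, so the
convergence is uniform, and $D_n^{(k)}(\lambda_n)\to b_F(\lambda)$. The same holds along subsequences.

The sets $\{F=1/4\}$ and $\{F=3/4\}$ are disjoint compact subsets of $(0,\infty)$. Hence $\hat\lambda_n$
eventually stays in a compact subset of $(0,\infty)$, and every limit point of $\widehat D_n^{(k)}$ has the
form $b_F(\lambda)$. If $F\notin{\cal P}$, all these values are positive by Corollary \ref{C1}. If
$F\in{\cal P}$, then $\hat\lambda_n$ tends to the true shape, at which $b_F$ vanishes. In particular the
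critical values tend to zero, and consistency follows.
\end{proof}

\subsection{Local efficiency and conditions of local optimality}

Now let the shape $\lambda$ be given, as in Zipf's law, while $\sigma$ is unknown. By scale invariance we
may take $Y_1$ uniform on $[0,1]$ under the null hypothesis. For fixed $t$ the difference $H_n(t)-M_n(t)$
is a $U$-statistic of degree $k$ with a bounded centered kernel. Let $\xi(y;t)$ be its projection.

To compute $\xi$, take a density $1+\theta h$ with $h$ bounded and $\int_0^1h=0$, and put
$H(t)=\int_0^th$. The derivative at $\theta=0$ of $\P(Z\le t)-\Phi(G(t))$ is $k\int\xi(y;t)h(y)\,dy$. In
\eqref{mix} we have $v(x)=t+\theta(H(x+t)-H(x))$, and $x_B\to(1-t)B$ as $\theta\to0$. Therefore
\begin{equation}\label{lin}
k\int_0^1\xi(y;t)h(y)\,dy=\phi(t)\Bigl\{\E\bigl[H(t+(1-t)B)-H((1-t)B)\bigr]-H(t)\Bigr\}.
\end{equation}
Since $\xi(\cdot\,;t)$ has mean zero, this means that
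$$
\xi(y;t)=\frac{\phi(t)}k\Bigl\{\P\bigl(y-t\le(1-t)B<y\bigr)-{\bf 1}\{y\le t\}\Bigr\}.
$$
The variance $\delta^2(t)=\int_0^1\xi^2(y;t)\,dy$ is positive for $0<t<1$, because $\xi$ jumps at $y=t$.
Put $\delta^2=\max_t\delta^2(t)$.

We use Nikitin's theorem \cite{Nik10} on $U$-empirical Kolmogorov statistics with bounded, centered,
non-degenerate kernels, in the same form as \cite{Vol}. It states that under the null hypothesis, for
small $a>0$,
$$
\lim_{n\to\infty}n^{-1}\ln\P\bigl(D_n^{(k)}(\lambda)>a\bigr)=-f_D(a),
$$
where $f_D$ is continuous and $f_D(a)\sim a^2/(2k^2\delta^2)$ as $a\to0$. If the statistic tends to
$b(\theta)$ under an alternative, its exact slope is $2f_D(b(\theta))$, see \cite{Bah}. The local Bahadur
efficiency $e^B$ is the limit, as $\theta\to0$, of the ratio of this slope to $2K(\theta)$. Here
$K(\theta)$ is the Kullback--Leibler distance from the alternative to the null hypothesis.

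\begin{theorem}\label{T4}
Suppose that under the alternative $Y_1$ has a density on $[0,1]$ equal to $1+\theta h(y)+o(\theta)$
uniformly in $y$, where $h$ is bounded and not a.e. zero. Then for all $1\le r<s\le k$
$$
e^B=\frac{\sup_t\bigl(\int_0^1\xi(y;t)h(y)\,dy\bigr)^2}{\delta^2\int_0^1h^2(y)\,dy}>0 .
$$
Moreover, $e^B=1$ iff $h=C\xi(\cdot\,;t_0)$ a.e., with $C\ne0$ and $\delta^2(t_0)=\delta^2$.
\end{theorem}

\begin{proof}
The kernel is bounded, so $b(\theta)=k\theta\sup_t|\int\xi h\,dy|+o(\theta)$. Also
$2K(\theta)\sim\theta^2\int h^2dy$. This gives the formula for $e^B$. The supremum is attained, and the
last claim is the case of equality in the Cauchy--Schwarz inequality.

Suppose that $e^B=0$. Then the expression in braces in \eqref{lin} vanishes on $(0,1)$. Differentiating
it, we see that $h$ has a version which is continuous on $[0,1)$ and satisfies there
$$
h(t)=\E\bigl[(1-B)\,h(t+(1-t)B)+B\,h((1-t)B)\bigr].
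$$
The function $u=\sup h-h\ge0$ solves the same equation, and $\inf u=0$. The function
$t\mapsto\E[B\,u((1-t)B)]$ is continuous on $[0,1]$ and does not exceed $u(t)$ for $t<1$. So it vanishes at
some point of $[0,1]$, which forces $u(0)=0$. At $t=0$ the equation reads $u(0)=\E\,u(B)$, hence
$u\equiv0$. Thus $h$ is constant, and $\int h=0$ gives $h=0$, a contradiction.
\end{proof}

As an example take $k=2$. Then $\delta^2(t)=t-2t^2+\frac23t^3$ for $t\le\frac12$, and
$\delta^2(t)=\frac23(1-t)^3$ for $t\ge\frac12$. Hence $\delta^2=(\sqrt2-1)/3$. The first Ley--Paindaveine
alternative of \cite{Vol} has $h(y)=1-2y$ and $\int\xi h\,dy=-t(1-t)^2$. Its efficiency is
$e^B=16(\sqrt2+1)/81\approx0.477$.

\section{Conclusion}

Any one of the identities \eqref{main} singles out the uniform laws on $[0,L]$ among all continuous laws.
For consecutive order statistics the only other solutions live on finite arithmetic progressions. This
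yields tests for the Pareto law which do not need the threshold and are consistent against every continuous
alternative on $(0,\infty)$.

We have not described the solutions with atoms for $s>r+1$. Nor have we treated identities between two inner
spacings. These cannot characterize the uniform law in all cases, since mirror-image spacings are equally
distributed under every symmetric law.

\end{document}
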